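\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lemm}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defin}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\hM}{\widehat{M}}
\newcommand{\hmu}{\widehat{\mu}}
\newcommand{\tmu}{\widetilde{\mu}}
\newcommand{\bmu}{\bar{\mu}}
\newcommand{\algoone}{\texttt{Clock-and-Check}}
\newcommand{\algotwo}{\texttt{Check-and-Veto}}

\title{A Short Proof of Selfish Robustness in Multi-Player Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multi-player bandits model radio devices that learn to share channels: players
who pull the same arm collide and earn nothing. Boursier and Perchet showed that,
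when players sense the value of the arm they pull, logarithmic regret can be
achieved by a protocol from which no player gains more than a logarithmic amount
by deviating. We give a short, self-contained proof of this theorem, with the same
leading constant, initialization cost and stability ratio. The players start by
colliding on purpose, which gives them a common clock that a selfish player cannot
alter. They then guess the best arms and check the guess once. The analysis needs
only Chernoff bounds. When collisions are also observed, a one-bit veto and a
punishment give a near centralized asymptotic regret without any exchange of
statistics.
\end{abstract}

\section{Introduction}

A bandit learner faces $K$ arms of unknown means and sees only the outcome of the
arm she pulls. Her regret must grow logarithmically with the horizon $T$, at a
rate given by Kullback--Leibler divergences \citep{lai}. In cognitive radio
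networks, $M$ such learners share the arms and have to avoid each other. The
optimal rate under a central controller is due to \citet{anantharam}.
Decentralized players can coordinate by taking turns \citep{liu}, by playing
Musical Chairs \citep{rosenski}, or by encoding messages in collisions
\citep{sic,proutiere}. See \citet{survey} for a survey.

\medskip

These protocols presume obedient players. \citet{bp} asked for one that each
player has an interest in following. Their main result (Theorems~1 and~2 of their
paper) is that under statistic sensing there is an algorithm with logarithmic
regret which is an $\cO(\log T)$-Nash equilibrium, and under which harming another
player has a proportional cost. The proof takes twelve lemmas. Four of them are
imported from \citet{proutiere}, who rely in turn on deviation inequalities of
\citet{garivier} and \citet{combes}. \citet{xu} later used a similar design for
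shareable arms. We know of no shorter proof in the literature.

\medskip

Section~\ref{sec:model} recalls the problem and locates the difficulties of the
existing proof. Section~\ref{sec:stat} obtains the same guarantees with an
algorithm that avoids them. Its whole analysis is Appendix~\ref{app:stat}. The
remaining parts are complements. Section~\ref{sec:full} treats full sensing, and
Appendix~\ref{app:orig} recovers the guarantees for the original algorithm of
\citet{bp} as well.

\medskip

Our contributions are the common clock, the count of the players built on it, and
the use of a veto to share a test among the players. The other ingredients are
known. Musical Chairs and counting by uniform play come from \citet{rosenski}.
Exploring only in place of the $M$-th best arm is the parsimonious exploration of
\citet{combes} and \citet{proutiere}. The sequence guess, exploit, test, commit is
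the double explore-then-commit scheme of \citet{jin}. The strategic ideas are those
of \citet{bp}: one player cannot bias the collision rate of uniform play, and she
cannot profit against players who rotate over the best arms and ignore collisions.

\section{Problem statement}\label{sec:model}

\subsection{Model}

We use the model of \citet{bp}. There are $K\ge2$ arms and $M\le K$ players. At
round $t$, arm $k$ takes a value $X_k(t)\in[0,1]$ of mean $\mu_k$, i.i.d.\ over
time. Player $i$ pulls an arm $\pi^i(t)$ and earns
\[
r^i(t)=X_{\pi^i(t)}(t)\,\bigl(1-\eta_{\pi^i(t)}(t)\bigr),
\]
where $\eta_k(t)$ indicates that several players pulled $k$. Under
\textbf{statistic sensing} she observes $X_{\pi^i(t)}(t)$ and $r^i(t)$. Under
\textbf{full sensing} she also observes $\eta_{\pi^i(t)}(t)$. Players know $K$ and
$T$ but not $M$. They have no identifiers, and they randomize privately.

The ordered means are $\mu_{(1)}>\dots>\mu_{(K)}$. We assume $\mu_{(K)}>0$, since
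the bounds to be proved are otherwise infinite. Let $S^*$ be the set of the $M$
best arms, $m^*$ the worst of them and $\bmu$ their average mean. With
$u^i(t)=\mu_{\pi^i(t)}(1-\eta_{\pi^i(t)}(t))$, the regret is
\[
R_T=TM\bmu-\sum_{t\le T}\sum_{i\le M}u^i(t).
\]
Writing $\kl$ for the Bernoulli Kullback--Leibler divergence, we set
\[
\Delta_k=\mu_{(M)}-\mu_k,\qquad
C=\sum_{k\notin S^*}\frac{\Delta_k}{\kl(\mu_k,\mu_{(M)})},\qquad
\gamma=(1-1/K)^{M-1}\ge 1/e .
\]

\subsection{Selfish players}

Let $s$ be the profile in which everybody runs a given algorithm, and
$(s',s_{-j})$ the profile in which player $j$ uses $s'$ instead. We call $j$
\emph{selfish} and the players running the algorithm \emph{cooperative}. The
selfish player may know all the parameters and the entire past. Given the past,
the players' choices and the vector $X(t)$ are independent. The expected total
reward of player $i$ is therefore $U_i=\E\sum_{t\le T}u^i(t)$.

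\begin{defin}
The profile $s$ is an $\varepsilon$-Nash equilibrium if
$U_j(s',s_{-j})\le U_j(s)+\varepsilon$ for all $j$ and $s'$.
\end{defin}

\begin{defin}[\citealp{bp}]
The profile $s$ is $(\alpha,\varepsilon)$-stable if for all $i,j,s'$ and $l\ge0$,
\[
U_i(s',s_{-j})\le U_i(s)-l\quad\Longrightarrow\quad
U_j(s',s_{-j})\le U_j(s)+\varepsilon-\alpha l .
\]
\end{defin}

Below, $\cO(\cdot)$ hides a universal constant. The notation $o(\cdot)$ and the
word \emph{bounded} refer to $T\to\infty$ for a fixed instance, uniformly over
selfish strategies.

\subsection{Difficulties in the existing proof}

\paragraph{Lack of synchrony.} A collision on arm $k$ is visible only when
$X_k>0$, so the time needed to estimate $M$ is unknown. In \citet{bp}, each player
stops at her own random time. This calls for two waiting rooms, for concentration
that holds uniformly in time, and for an argument that the phases of different
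players overlap correctly.

\paragraph{Permanent learning.} Their players keep revising their lists of best
arms and their kl-UCB indices. One has to count the rounds at which a list, an
estimate or an index is wrong, while these same quantities drive the sampling.
This is the part imported from \citet{proutiere}.

\section{Statistic sensing setting}\label{sec:stat}

\subsection{Description of \algoone}

A player of rank $\varrho\in[M]$ \emph{rotates} on a set of $M$ arms, listed by
label, if at round $t$ she pulls the element in position
$1+((t+\varrho)\bmod M)$. A \emph{cycle} consists of $M$ consecutive rounds. Let
$\kl^+(x,y)=\kl(x,y)\one\{x<y\}$, which is nonincreasing in $x$ and nondecreasing
in $y$. Set
\[
n=\lceil 1000K^2\log T\rceil,\qquad N=\lceil\log^2T\rceil,\qquad f=\log(NT).
\]
Each player runs the following five steps. She breaks ties by label, and after the
second step she uses $\hM$ in place of $M$.

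\begin{description}
\item[Clock.] For $k=1,\dots,K$, pull $k$ until $n$ positive values of $X_k$ have
been sensed. Let $\tau_k$ be the number of pulls this takes and $\tmu_k$ the mean
of the values sensed in the first $n$ pulls. Set $\tau=\sum_k\tau_k$.

\item[Count.] For $\tau$ rounds, pull uniformly in $[K]$. Starting from $Z=0$, add
$\tau_k/\tau$ to $Z$ at each positive reward on arm $k$. Let $\hM$ be the
$M'\in[K]$ for which $(1-1/K)^{M'-1}$ is closest to $Z/n$.

\item[Chairs.] For $\tau$ rounds, pull uniformly in $[M]$ until a reward is
positive, and then stay on that arm. Its label is the rank. The default rank is $1$.

\item[Check.] Let $S$ be the $M$ best arms according to $\tmu$, and $m$ the worst of
them. Only samples from this step are used from now on. Rotate on $S$ for $N$
cycles, and let $\theta$ be the smallest empirical mean in $S$. Then, for each
$k\notin S$ in turn, keep rotating but pull $k$ in place of $m$. \emph{Reject} $k$
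as soon as the mean $x$ of its $h$ samples satisfies $h\,\kl^+(x,\theta)\ge f$.
Keep $k$ if this has not happened after $N$ samples.

\item[Commit.] Rotate until the end on the $M$ empirically best arms that were not
rejected.
\end{description}

\subsubsection{Initialization phase}

During Clock, all cooperative players pull the same arm and sense the same value
$X_k(t)$. They earn nothing, but they obtain exactly the same numbers $\tau_k$,
whatever the selfish player does. They therefore start and end Count and Chairs
together. Moreover, $\tau_k/n$ is the inverse sampling estimate of
$1/\Prob(X_k>0)$ \citep{haldane}. It provides both a sufficient length for these
two steps and the weight that compensates for the rounds at which $X_k=0$.

\subsubsection{Exploration/exploitation}

The guess $(S,m)$ is wrong with a probability that is polynomially small in $T$.
Check lasts at most $KMN$ rounds, so its cost after a wrong guess vanishes in
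expectation. After a correct guess, the samples of $S$ are free and each sample of
$k\notin S$ costs $\Delta_k$. In both cases, every arm that is not rejected has
been sampled $N$ times, which is enough to commit safely.

\subsection{Theoretical results}

\begin{thm}\label{thm:regret}
If all players run \algoone, then
\[
\E[R_T]\le MC\log T+\cO\Bigl(\frac{\mu_{(1)}}{\mu_{(K)}}MK^3\log T\Bigr)+o(\log T).
\]
\end{thm}

\begin{thm}\label{thm:robust}
This profile is an $\varepsilon$-Nash equilibrium and is
$(\alpha,\varepsilon)$-stable for
\[
\varepsilon=C\log T+\cO\Bigl(\frac{\mu_{(1)}}{\mu_{(K)}}K^3\log T\Bigr)+o(\log T),
\qquad \alpha=\frac{\mu_{(M)}}{\mu_{(1)}}.
\]
\end{thm}

Both are proved in Appendix~\ref{app:stat}. Since $\mu_{(1)}\le1$, they give the
guarantees of Theorems~1 and~2 of \citet{bp}. An instance-dependent $o(\log T)$
term is present there too: it appears in their Lemma~3 and is then absorbed in the
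$\cO(\cdot)$ term. As in their result, the $\cO(\cdot)$ terms come from the
initialization alone.

\section{Full sensing setting}\label{sec:full}

When collisions are observed, \citet{bp} remove the factor $M$ from the leading
term of the regret. Their players send quantized statistics to two leaders, echo
the messages to detect tampering, and discard extreme reports. With a common guess,
it suffices to tell whether somebody doubts it. We assume $M\ge2$ and restrict
$\hM$ accordingly.

\subsection{Description of \algotwo}

\paragraph{Initialization.} The players pull each arm $\lceil\log T\rceil$ times,
all in the same order, which gives common empirical means $\tmu$. They run Count
for $n$ rounds, with $Z$ the number of rounds without collision. They then run
Chairs for $n$ rounds, settling at the first pull without collision.

\paragraph{Short check.} Within a window of $KMN$ rounds, each player runs Check
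with the lower threshold $f'=\log N+(\log T)/(M-1)$, and rotates on $S$ for the
rest of the window. She \emph{objects} if she has kept an arm outside $S$.

\paragraph{Veto.} For $M$ rounds, objecting players pull the arms $1,\dots,M$ in
order and the others pull their rank. A player is \emph{alerted} if she objects or
collides during these rounds. A selfish player can cause an alert but cannot
suppress one. This asymmetry is also used by \citet{bp} and \citet{mahesh}.

\paragraph{Full check and commitment.} Within a second window of $KMN$ rounds,
alerted players run Check on fresh samples with threshold $f$. Players rotate on
$S$ whenever they are not checking. At the end of the window, alerted players run
Commit and the others commit to $S$.

\paragraph{Punishment.} A player who collides after the initialization, outside
the veto rounds, punishes forever \citep{friedman}. We use a variant of the
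sampling rule of \citet{bp}. Let $x$ be the vector of her empirical means since she
began punishing, with $0$ for unsampled arms. Set
\[
q_k=\bigl(1-(v/x_k)^{1/(M-1)}\bigr)_+ ,
\]
where $q_k=0$ if $x_k=0$ and $v>0$ is such that $\sum_kq_k=1$. If $x$ has fewer
than two positive entries, set $v=0$ and put all the mass of $q$ on a largest
entry. At each round she pulls uniformly in $[K]$ with probability
$\kappa=(1-\gamma)/(4M^2)$, and according to $q$ otherwise. The punishment needs no
announcement, since her collisions spread it by contagion, as in \citet{kandori}.

\subsection{Theoretical guarantees}

\begin{thm}\label{thm:full}
Assume full sensing and $M\ge2$, and let $\alpha=(1-\gamma)/2$.
\begin{enumerate}
\item If all players run \algotwo, then
$\E[R_T]\le\frac{M}{M-1}C\log T+\cO(MK^2\log T)+o(\log T)$.
\item This profile is an $\varepsilon$-Nash equilibrium and is
$(\alpha,\varepsilon)$-stable for
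$\varepsilon=\frac{M}{M-1}C\log T+\cO(K^2\log T)+o(\log T)$.
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:full}. By Pinsker's inequality,
$\frac{M}{M-1}C\le\sum_{k\notin S^*}1/\Delta_k$. For each instance and $T$ large
enough, Theorem~\ref{thm:full} thus implies the bounds of Theorem~6 of \citet{bp},
with the same $\alpha$ and an explicit leading constant. It does not replace that
theorem at small horizons, because their lower order term is explicit and ours is
not.

\section{Conclusion}

Sensing the same channel gives the players common information that a selfish
player cannot manipulate. This synchronizes the initialization, and a single test
of a guess then replaces the analysis of an index policy. We have not considered
heterogeneous players, for whom the sensed values differ and the common clock is
unavailable.

\begin{thebibliography}{99}\small
\bibitem[Anantharam et~al.(1987)]{anantharam} V.~Anantharam, P.~Varaiya and
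J.~Walrand. Asymptotically efficient allocation rules for the multiarmed bandit
problem with multiple plays, Part~I. \emph{IEEE Trans.\ Automat.\ Control}, 32, 1987.
\bibitem[Boursier and Perchet(2019)]{sic} E.~Boursier and V.~Perchet. SIC-MMAB:
synchronisation involves communication in multiplayer multi-armed bandits.
\emph{NeurIPS}, 2019.
\bibitem[Boursier and Perchet(2020)]{bp} E.~Boursier and V.~Perchet. Selfish
robustness and equilibria in multi-player bandits. \emph{COLT}, PMLR 125:530--581,
2020. Numbering follows arXiv:2002.01197.
\bibitem[Boursier and Perchet(2024)]{survey} E.~Boursier and V.~Perchet. A survey
on multi-player bandits. \emph{JMLR}, 25(137):1--45, 2024.
\bibitem[Combes et~al.(2015)]{combes} R.~Combes, S.~Magureanu, A.~Proutiere and
C.~Laroche. Learning to rank: regret lower bounds and efficient algorithms.
\emph{SIGMETRICS}, 2015.
\bibitem[Friedman(1971)]{friedman} J.~W. Friedman. A non-cooperative equilibrium
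for supergames. \emph{Rev.\ Econ.\ Stud.}, 38, 1971.
\bibitem[Garivier and Capp\'e(2011)]{garivier} A.~Garivier and O.~Capp\'e. The
KL-UCB algorithm for bounded stochastic bandits and beyond. \emph{COLT}, 2011.
\bibitem[Haldane(1945)]{haldane} J.~B.~S. Haldane. On a method of estimating
frequencies. \emph{Biometrika}, 33, 1945.
\bibitem[Hoeffding(1963)]{hoeffding} W.~Hoeffding. Probability inequalities for
sums of bounded random variables. \emph{J.\ Amer.\ Statist.\ Assoc.}, 58, 1963.
\bibitem[Jin et~al.(2021)]{jin} T.~Jin, P.~Xu, X.~Xiao and Q.~Gu. Double
explore-then-commit: asymptotic optimality and beyond. \emph{COLT}, 2021.
arXiv:2002.09174.
\bibitem[Kandori(1992)]{kandori} M.~Kandori. Social norms and community
enforcement. \emph{Rev.\ Econ.\ Stud.}, 59, 1992.
\bibitem[Lai and Robbins(1985)]{lai} T.~L. Lai and H.~Robbins. Asymptotically
efficient adaptive allocation rules. \emph{Adv.\ Appl.\ Math.}, 6, 1985.
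\bibitem[Lattimore and Szepesv\'ari(2020)]{book} T.~Lattimore and
C.~Szepesv\'ari. \emph{Bandit Algorithms}. Cambridge University Press, 2020.
\bibitem[Liu and Zhao(2010)]{liu} K.~Liu and Q.~Zhao. Distributed learning in
multi-armed bandit with multiple players. \emph{IEEE Trans.\ Signal Process.}, 58, 2010.
\bibitem[Mahesh et~al.(2022)]{mahesh} S.~Mahesh, A.~Rangi, H.~Xu and
L.~Tran-Thanh. Multi-player bandits robust to adversarial collisions.
arXiv:2211.07817, 2022.
\bibitem[Proutiere and Wang(2019)]{proutiere} A.~Proutiere and P.-A. Wang. An
optimal algorithm for multiplayer multi-armed bandits. arXiv:1909.13079, 2019.
\bibitem[Rosenski et~al.(2016)]{rosenski} J.~Rosenski, O.~Shamir and L.~Szlak.
Multi-player bandits: a musical chairs approach. \emph{ICML}, 2016.
\bibitem[Xu et~al.(2023)]{xu} R.~Xu, H.~Wang, X.~Zhang, B.~Li and P.~Cui.
Competing for shareable arms in multi-player multi-armed bandits. \emph{ICML},
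2023. arXiv:2305.19158.
\end{thebibliography}

\appendix

\section{Supplementary material for Section~\ref{sec:stat}}\label{app:stat}

Throughout, at most one player is selfish. We let the game continue after $T$, so
that every step is completed, but count only the first $T$ rewards.

We use two Chernoff bounds. If $\hmu_h$ is the mean of $h$ i.i.d.\ variables in
$[0,1]$ with expectation $\mu$, Theorem~1 of \citet{hoeffding} gives, for
$\delta,y>0$,
\begin{equation}\label{eq:hoeffding}
\Prob(|\hmu_h-\mu|\ge\delta)\le2e^{-2h\delta^2},\qquad
\Prob\bigl(h\,\kl^+(\hmu_h,\mu)\ge y\bigr)\le e^{-y}.
\end{equation}
Next, let $Y$ be a finite sum of adapted variables in $[0,1]$, and let $V$ be the
sum of their conditional means. If $V\le v$ for a constant $v$, then
\begin{equation}\label{eq:chernoff}
\Prob(|Y-V|\ge x)\le2e^{-x^2/(4v)}\qquad\text{for }0\le x\le2v.
\end{equation}
Indeed, $e^y\le1+y+y^2$ on $[-1,1]$ gives $\E e^{\lambda(Y-V)-\lambda^2V}\le1$ for
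$|\lambda|\le1$, and we apply Markov's inequality with $\lambda=\pm x/(2v)$.

\subsection{Initialization}

The initialization \emph{succeeds} if all cooperative players find $\hM=M$ and get
distinct ranks in $[M]$. Let $p_k=\Prob(X_k>0)\ge\mu_k$ and $p=\min_kp_k$.

\begin{lemm}\label{lem:init}
We have $\E\tau\le nK/\mu_{(K)}$, and the initialization succeeds with probability
at least $1-5K/T$.
\end{lemm}

\begin{proof}
The first claim follows from $\E\tau_k=n/p_k$. Let $\zeta=1/(11K)$. With $v=2n$ and
$x=\zeta n$, the right side of \eqref{eq:chernoff} is at most $2/T$.

\emph{Clock.} Let $Y$ count the positive values in the first $\min(\tau_k,L)$ pulls
of $k$, where $L=\lfloor2n/p_k\rfloor$. Then $V=p_k\min(\tau_k,L)\le2n$. If
$\tau_k>L$, then $V-Y\ge n$. Otherwise $V-Y=p_k\tau_k-n$. So with probability at
least $1-2K/T$,
\[
|p_k\tau_k-n|<\zeta n\qquad\text{for all }k.
\]
We condition on an outcome of Clock with this property.

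\emph{Count.} Whichever arm the selfish player pulls, a cooperative player avoids
collision with probability exactly $\gamma$. If she is alone on arm $k$, her
expected increment is $p_k\tau_k/\tau$, which is within $\zeta n/\tau$ of $n/\tau$
for every $k$. The conditional means of her $\tau$ increments thus sum to within
$\zeta n$ of $\gamma n$. By \eqref{eq:chernoff}, except with probability $2/T$,
\[
|Z/n-\gamma|<2\zeta<1/(2eK).
\]
The candidates $(1-1/K)^{M'-1}$ are at least $1/(eK)$ apart, so $\hM=M$.

\emph{Chairs.} Suppose all cooperative players found $M$. At each round, some arm
of $[M]$ is left free by the $M-1$ other players. A player without a rank therefore
gets one with probability at least $p/M$. Since $p\tau\ge(1-\zeta)n\ge M\log T$,
she fails throughout with probability at most $1/T$. A ranked player stays on her
arm, so nobody else can obtain that rank.

The total failure probability is at most $(2K+2M+M)/T$.
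\end{proof}

\subsection{Checking the guess}

Fix $\delta>0$ smaller than half of every gap between two means. It appears only
in the analysis. For $k\notin S^*$, let
\[
n_k=\bigl\lceil f/\kl(\mu_k+\delta,\mu_{(M)}-\delta)\bigr\rceil,
\]
and take $T$ large enough that $n_k\le N$. The values that a cooperative player $i$
senses on arm $k$ during Check, continued by independent draws after she stops,
are i.i.d., because she chooses her arm independently of the current values. Let
$\hmu^i_{k,h}$ be the mean of the first $h$ of them. Define two events, in which
$i$ ranges over the cooperative players.
\begin{itemize}
\item[$A$:] the initialization succeeds, and for all $i$, $k$ and $h\le N$,
\[
|\hmu^i_{k,N}-\mu_k|<\delta\qquad\text{and}\qquad h\,\kl^+(\hmu^i_{k,h},\mu_k)<f.
\]
\item[$B$:] $|\tmu_k-\mu_k|<\delta$ for all $k$, and $\hmu^i_{k,n_k}<\mu_k+\delta$
for all $i$ and all $k\notin S^*$.
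\end{itemize}
Lemma~\ref{lem:init} and \eqref{eq:hoeffding} give
$\Prob(A^c)\le5K/T+MK(2e^{-2N\delta^2}+1/T)$. Since $n$ and $n_k$ are of order
$\log T$, \eqref{eq:hoeffding} also shows that $\Prob(B^c)$ is polynomially small
in $T$. Hence
\begin{equation}\label{eq:rare}
T\,\Prob(A^c)+KMN\,\Prob(B^c)\quad\text{is bounded.}
\end{equation}

\begin{lemm}\label{lem:check}
On $A$, every cooperative player commits to $S^*$. On $A\cap B$, moreover,
$(S,m)=(S^*,m^*)$ and she rejects each $k\notin S^*$ after at most $n_k$ samples.
\end{lemm}

\begin{proof}
Assume $A$, and let $k\in S^*\setminus S$. Then $S$ contains an arm outside $S^*$,
so $\theta<\mu_{(M+1)}+\delta<\mu_k$. Thus
$h\,\kl^+(\hmu^i_{k,h},\theta)\le h\,\kl^+(\hmu^i_{k,h},\mu_k)<f$ for all $h\le N$.
So no arm of $S^*$ is rejected. The arms that are not rejected have $N$ samples
each and are therefore ordered correctly.

On $A\cap B$, the means $\tmu$ are ordered correctly and
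$\theta>\mu_{(M)}-\delta$. For $k\notin S^*$ this gives
$n_k\,\kl^+(\hmu^i_{k,n_k},\theta)\ge n_k\,\kl(\mu_k+\delta,\mu_{(M)}-\delta)\ge f$.
\end{proof}

\subsection{Regret and selfish robustness}

After a successful initialization, give the unused rank to the selfish player.
After a failed one, assign distinct ranks arbitrarily for the analysis. Let
$a^i(t)$ be the arm that player $i$ would pull by rotating on $S^*$. A cooperative
player $i$ \emph{explores} at round $t$ if $a^i(t)=m^*$ and she pulls some
$k\notin S^*$. The \emph{cost} of this exploration is $\Delta_k$. A round is
\emph{regular} if every cooperative player $i$ either pulls $a^i(t)$ or explores.

\begin{lemm}\label{lem:regular}
In any realization of the game, let $\sigma$ be an integer and $\cR\subset[\sigma]$
a set of regular rounds. Let $W=\sigma-\#\cR$, and let $\chi^i$ be the exploration
cost in $\cR$ of a cooperative player $i$. Let $D$ be the number of rounds of $\cR$
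at which the selfish player $j$ collides, with $D=0$ if nobody is selfish. Then
\begin{align*}
\sum_{t\le\sigma}u^j(t)&\le\sigma\bmu+\mu_{(1)}(W+M)-\mu_{(M)}D,\\
\sum_{t\le\sigma}u^i(t)&\ge\sigma\bmu-\mu_{(1)}(W+M)-\chi^i-\mu_{(1)}D.
\end{align*}
\end{lemm}

\begin{proof}
For each player we compare $u(t)$ with $\mu_{a(t)}$, whose sum is within
$M\mu_{(1)}$ of $\sigma\bmu$. Outside $\cR$, they differ by at most $\mu_{(1)}$.

In a regular round, cooperative players do not collide with each other. So player
$i$ loses her exploration cost, and at most $\mu_{(1)}$ more if $j$ collides. If
$j$ collides, she loses $\mu_{a^j(t)}\ge\mu_{(M)}$. Otherwise she is on $a^j(t)$,
on $m^*$ or outside $S^*$, and she gains nothing.
\end{proof}

\begin{lemm}\label{lem:game}
Let $s$ be a symmetric profile, $\alpha\in[0,1]$ and $b,\chi\ge0$. Suppose that
$U_i(s)\ge T\bmu-b-\chi$, and that for each deviation $(s',s_{-j})$ there is
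$d\ge0$ such that
\[
U_j(s',s_{-j})\le T\bmu+b-\alpha d,\qquad
U_i(s',s_{-j})\ge T\bmu-b-\chi-d\quad\text{for }i\ne j.
\]
Then $\E[R_T]\le M(\chi+b)$, and $s$ is an $\varepsilon$-Nash equilibrium and is
$(\alpha,\varepsilon)$-stable for $\varepsilon=\chi+2b$.
\end{lemm}

\begin{proof}
Let $U$ be the common value of the $U_i(s)$, and let $U_0=T\bmu-b-\chi\le U$. The
expected regret is $M(T\bmu-U)\le M(\chi+b)$. We have
$U_j(s',s_{-j})\le U_0+\varepsilon-\alpha d$, which gives the Nash property. If
$U_i(s',s_{-j})\le U-l$ for some $i\ne j$, then $d\ge U_0-U+l$, so
\[
U_j(s',s_{-j})\le(1-\alpha)U_0+\alpha U+\varepsilon-\alpha l\le U+\varepsilon-\alpha l.
\]
For $i=j$, the implication holds because $\alpha\le1$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:regret} and~\ref{thm:robust}]
Take $\sigma=T$ and
\[
\cR=\begin{cases}
\{t\le T: t>3\tau\}&\text{on }A\cap B,\\
\{t\le T: t>3\tau+KMN\}&\text{on }A\setminus B,\\
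\emptyset&\text{on }A^c.
\end{cases}
\]
Check lasts at most $KMN$ rounds. By Lemma~\ref{lem:check}, all rounds of $\cR$ are
therefore regular, and $\chi^i\le\chi:=\sum_{k\notin S^*}\Delta_kn_k$. By
Lemma~\ref{lem:init} and \eqref{eq:rare}, $\E W\le3nK/\mu_{(K)}+o(\log T)$. Taking
expectations in Lemma~\ref{lem:regular} gives the hypotheses of
Lemma~\ref{lem:game} with
\[
\alpha=\frac{\mu_{(M)}}{\mu_{(1)}},\qquad d=\mu_{(1)}\E D,\qquad
b=3000\,\frac{\mu_{(1)}}{\mu_{(K)}}K^3\log T+o(\log T).
\]
Finally, $\chi/\log T$ tends to
$\sum_{k\notin S^*}\Delta_k/\kl(\mu_k+\delta,\mu_{(M)}-\delta)$, which tends to $C$
as $\delta\to0$. Since $\delta$ is arbitrarily small, both theorems follow.
\end{proof}

\section{Supplementary material for Section~\ref{sec:full}}\label{app:full}

\subsection{Collective punishment}

\begin{lemm}\label{lem:visit}
Cut time into periods, and fix a player, an arm $k$ and constants $c,\delta>0$. Let
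$H$ count the periods at the start of which her empirical mean of $k$ is off by at
least $\delta$, and her conditional probability of sampling $k$ during the period
is at least $c$. Then $\E H$ is bounded.
\end{lemm}

\begin{proof}
In expectation, she samples $k$ in at least $c\,\E H$ of these periods. Those in
which she does so start with distinct sample sizes $h$. So \eqref{eq:hoeffding}
gives $c\,\E H\le\sum_{h\ge0}2e^{-2h\delta^2}$.
\end{proof}

Let $\sigma$ be the first round at which a collision triggers the punishment of a
cooperative player, with $\sigma=T$ if there is none up to $T$. Recall that
$\alpha=(1-\gamma)/2$.

\begin{lemm}\label{lem:punish}
The expected reward of the selfish player in the rounds $\sigma<t\le T$ is at most
$(1-\alpha)\bmu\,\E[T-\sigma]$ plus a bounded term.
\end{lemm}

\begin{proof}
We first show that $v\le\gamma\bar x$, where $\bar x$ is the average of the $M$
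largest entries of $x$. This reproves Lemma~13 of \citet{bp}. We have
$x_k(1-q_k)^{M-1}\le v$, with equality when $q_k>0$. Hence $v=\sum_kx_kg(q_k)$ for
$g(y)=y(1-y)^{M-1}$. Each weight $g(q_k)$ is at most $g(1/M)\le\gamma/M$. Since
$y\mapsto g(\min(y,1/M))$ is a concave majorant of $g$, the weights sum to at most
$Kg(1/K)=\gamma$. These two facts give $v\le\gamma\bar x$.

The proof of Lemma~\ref{lem:init} for Count and Chairs applies to the new
initialization, with increments of conditional mean $\gamma$ and with $1$ in place
of $p$. So it fails with probability at most $3M/T$, which contributes a bounded
term. Suppose that it succeeds.

Choose $\beta\in(0,1)$ with $\gamma\frac{1+\beta}{1-\beta}\le\gamma+\alpha/2$.
At each round after $\sigma$, a punishing player pulls any given arm with
probability at least $\kappa/K$. All cooperative players thus punish after at most
$M+MK/\kappa$ further rounds in expectation. By Lemma~\ref{lem:visit}, their
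estimates satisfy $|x_k-\mu_k|<\beta\mu_k$ for all $k$, except in a bounded
expected number of rounds. In the other rounds, the distribution $q^i$ of each
cooperative player satisfies $\mu_k(1-q^i_k)^{M-1}\le(\gamma+\alpha/2)\bmu$. Taking
the geometric mean over these $M-1$ players, arm $k$ yields at most
\[
\mu_k\prod_{i\ne j}(1-q^i_k)+M\kappa\mu_{(1)}
\le(\gamma+\alpha/2)\bmu+M^2\kappa\bmu=(1-\alpha)\bmu.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:full}}

Define $n'_k$ as $n_k$, with $f'$ in place of $f$. Define $A$ and $B$ as before for
the samples of the full check, and add the following requirements on the samples
of the short check. In $B$, require $\hmu^i_{k,n'_k}<\mu_k+\delta$ for all $i$ and
$k\notin S^*$. In $A$, require $|\hmu^i_{k,N}-\mu_k|<\delta$ for all $i$ and $k$,
and also that
\begin{equation}\label{eq:witness}
\text{for each }k\notin S,\text{ some cooperative }i\text{ has }
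h\,\kl^+(\hmu^i_{k,h},\mu_k)<f'\text{ for all }h\le N.
\end{equation}
Given a successful initialization, $(S,m)$ is common and the ranks are distinct.
Different players then test an arm $k\notin S$ at different rounds, so their sample
sequences are independent. By \eqref{eq:hoeffding}, condition \eqref{eq:witness}
fails with probability at most $K(Ne^{-f'})^{M-1}=K/T$. Hence \eqref{eq:rare} still
holds.

On $A$, if no punishment has begun, all cooperative players commit to $S^*$. For
alerted players, this is Lemma~\ref{lem:check}. For the others, it is clear if
$S=S^*$. If instead some $k\in S^*$ is missing from $S$, then $\theta<\mu_k$ for
every player. The player given by \eqref{eq:witness} keeps $k$ and objects, so
every cooperative player is alerted.

Let $\cR$ be the following set of rounds $t<\sigma$: those after the initialization
and outside the veto on $A\cap B$, those after the commitment on $A\setminus B$,
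and none on $A^c$. These rounds are regular, and $D=0$ by definition of $\sigma$.
Moreover,
\[
\E W\le\cO(K^2\log T)+o(\log T),\qquad
\chi^i\le\chi:=\sum_{k\notin S^*}\Delta_k(n'_k+n_k).
\]
Apply Lemma~\ref{lem:regular} up to $\sigma$. After $\sigma$, use
Lemma~\ref{lem:punish} for the selfish player and $u^i\ge0$ for the others. Let
$d=\bmu\,\E[(T-\sigma)\one_A]$, which differs from $\bmu\,\E[T-\sigma]$ by a
bounded term. We obtain
\[
U_j\le T\bmu+b-\alpha d,\qquad U_i\ge T\bmu-b-\chi-d,\qquad
b=\cO(K^2\log T)+o(\log T).
\]

If nobody deviates, no triggering collision occurs on $A$. Indeed, before the
commitment all players rotate on the same set $S$ and only the one whose turn is
$m$ leaves it. Afterwards they all rotate on $S^*$. Thus $d=0$ in this case, and
Lemma~\ref{lem:game} gives the second claim as $\delta\to0$.

If nobody deviates, it also holds that nobody is alerted on $A\cap B$. We may then
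replace $\chi$ by $\sum_{k\notin S^*}\Delta_kn'_k$ in the lower bound on $U_i$.
Summing over the players and letting $\delta\to0$ gives the first claim.\qed

\section{Supplementary material on \texttt{Selfish-Robust MMAB}}\label{app:orig}

This appendix is not used above. It shows that Lemmas~\ref{lem:regular}
to~\ref{lem:visit} also shorten the analysis of the original algorithm. The outline
is that of \citet{bp} and \citet{proutiere}, and the bound on the index follows
\citet[Chapter~10]{book}.

We recall the algorithm, ignoring the rounding of durations. Let
\[
n_0=39^2K^2\log T,\quad \gamma_1=\tfrac{13}{14},\quad \gamma_2=\tfrac{16}{15},\quad
\rho=\gamma_2/\gamma_1,\quad \xi=1/(39^2K^2\gamma_1).
\]
Player $i$ pulls uniformly and counts, on each arm $k$, the positive values
$P_k(t)$ and the positive rewards $G_k(t)$. At the first time $t^i$ such that
$\min_kP_k\ge n_0$, she takes for $\hM-1$ the integer closest to
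$\log(\frac1K\sum_kG_k/P_k)/\log(1-1/K)$. She pulls uniformly until $\rho t^i$, runs
Chairs for $\xi t^i$ rounds, and stays on her rank until $\rho(\rho+\xi)t^i$.

She then plays in blocks of $M$ rounds, which start at the multiples of $M$. At the
start $t$ of a block, let $\hmu_k$ be the mean of her $h_k$ samples of $k$. Let $S$
be her $M$ empirically best arms and $m$ the worst of them, and set
\[
I_k=\sup\{y: h_k\,\kl(\hmu_k,y)\le\varphi(t)\},\qquad
\varphi(t)=\log t+4\log\log t.
\]
She rotates on $S$. With probability $1/2$, she replaces $m$ by a uniformly chosen
arm $k\notin S$ with $I_k\ge\hmu_m$, if there is one.

\begin{prop}
Theorems~\ref{thm:regret} and~\ref{thm:robust} also hold for this algorithm.
\end{prop}

\begin{proof}
\emph{Initialization.} Let $L=n_0K/p$. Until time $\rho\min_it^i$, the game
coincides with the one in which cooperative players pull uniformly forever. In that
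game, the conditional means of the increments of $P_k$ sum to $V_k=p_kt/K$ at time
$t$. Those of $G_k$ sum to $g_kV_k$, where the random numbers $g_k\in[0,1]$ have
average $\gamma$ over $k$, as in Count. For $t\in[\gamma_1L,\gamma_2L]$,
\eqref{eq:chernoff} bounds the probability of a deviation of $V_k/(15K)$ by
$2T^{-3/2}$. So with probability $1-o(1/T)$, no such deviation occurs for any
player, arm or time in this range.

Since $\frac{31}{30}\gamma_1<1<\frac{29}{30}\gamma_2$, every $t^i$ then lies in
$[\gamma_1L,\gamma_2L]$, and the two games coincide until $\max_it^i$. At time
$t^i$,
\[
\Bigl|\frac1K\sum_k\frac{G_k}{P_k}-\gamma\Bigr|\le\frac{1+\gamma}{15K-1}
\le\frac{0.26\,\gamma}{K}.
\]
The error on the logarithm is less than $1/(2K)$, so $\hM=M$. Each run of Chairs
lasts at least $K\log T/p$ rounds and ends by time
$(\rho+\xi)\gamma_2L=\rho(\rho+\xi)\gamma_1L$, before anybody leaves her rank. As in
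Lemma~\ref{lem:init}, all cooperative players get distinct ranks except with
probability $M/T$. The initialization then ends by time
$\cO(K^3\log T/\mu_{(K)})$.

\emph{Learning.} Assume that the initialization succeeded in this way. Call a block
\emph{bad} for a player if (i) $I_k<\mu_k-\delta$ for some $k$, or (ii)
$|\hmu_k-\mu_k|\ge\delta$ for some $k\in S$, or (iii) $S\ne S^*$.

Since $\partial_y\kl(x,y)\ge4(y-x)$ for $y\ge x$, we have
$\kl(x,\mu_k)\ge\kl(x,\mu_k-\delta)+2\delta^2$ for $x\le\mu_k-\delta$. So (i)
implies $h_k\,\kl^+(\hmu_k,\mu_k)\ge\varphi(t)+2h_k\delta^2$. By
\eqref{eq:hoeffding}, this has probability at most
$Ke^{-\varphi(t)}\sum_{h\ge1}e^{-2h\delta^2}$, which is summable in $t$.

If only (iii) holds, any $k\in S^*\setminus S$ satisfies
$\hmu_k\le\hmu_m<\mu_{(M+1)}+\delta<\mu_k-\delta\le I_k$. In this case, and also in
case (ii), some arm whose estimate is off by at least $\delta$ is sampled with
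probability at least $1/(2K)$. By Lemma~\ref{lem:visit}, the expected number of bad
blocks is bounded.

In the other blocks, $(S,m)=(S^*,m^*)$. An arm $k\notin S^*$ can then be drawn only
if $h_k\le\varphi(T)/\kl(\mu_k+\delta,\mu_{(M)}-\delta)$ or $\hmu_k\ge\mu_k+\delta$.
By Lemma~\ref{lem:visit}, the second case accounts for a bounded expected number of
pulls.

Let $\cR\subset[T]$ consist of the blocks that follow all initializations and are
bad for no cooperative player, with $\cR=\emptyset$ if the initialization failed.
These rounds are regular, $\E W\le\cO(K^3\log T/\mu_{(K)})+o(\log T)$, and
$\E\chi^i\le\sum_{k\notin S^*}\Delta_kn_k+o(\log T)$. Lemmas~\ref{lem:regular}
and~\ref{lem:game} conclude as in Appendix~\ref{app:stat}.
\end{proof}

\end{document}
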